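# OPTIMAL REPEATED BLOCKS FOR A KNOWN SUBSPACE OF SIGNALS

Claude

*Autonomous unpublished manuscript*

***Abstract*—A block diagonal matrix with one repeated Gaussian block preserves the norm of a signal with a probability that depends on the diversity of the signal's components. We ask how much better a block can do if it is designed for the signals it will measure. Suppose these form a known $d$-dimensional subspace in which every nonzero signal has diversity at least $L$. We determine, up to absolute constants, how many rows the block needs for a sufficiently small distortion $\epsilon$, in the worst case over the subspace and over the number and length of the components. For the two measures of diversity in the Gaussian bound, the answers are $\lceil\min\{d,\ d/(\epsilon\sqrt L),\ d^{3/2}/(\epsilon^2L)\}\rceil$ and $\lceil\min\{d,\ d/(\epsilon^2L),\ d^{3/2}/(\epsilon L)\}\rceil$. The second rests on a designed random block whose concentration exponent, on the given signals, is quadratic in both the number of rows and the diversity. These are existence results, and no running time is claimed.**

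***Index Terms*—Block diagonal matrices, concentration of measure, subspace embeddings, semidefinite rank reduction.**

## I. Introduction

Many acquisition systems apply one fixed operator to every piece of their input. The signal $x\in\mathbb R^{NJ}$ then consists of components $x_1,\dots,x_J\in\mathbb R^N$, and the measurement matrix is $\Phi=I_J\otimes\widetilde\Phi$ for a single $M\times N$ block $\widetilde\Phi$. Let $X(x)$ have rows $x_j^T$, and put $A(x)=X(x)^TX(x)$. Then

$$\|x\|^2=\operatorname{Tr}A(x),\qquad \|\Phi x\|^2=\operatorname{Tr}\big(\widetilde\Phi A(x)\widetilde\Phi^T\big).$$

Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ will be the Frobenius norm.

Rozell, Yap, Park and Wakin [1] showed that the accuracy of a Gaussian block is governed by two measures of the diversity of a nonzero signal:

$$\Lambda_2(x)=\frac{(\operatorname{Tr}A(x))^2}{\|A(x)\|_F^2},\qquad \Lambda_\infty(x)=\frac{\operatorname{Tr}A(x)}{\|A(x)\|}.$$

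The first is called $\Lambda$ in [1]. They satisfy $\sqrt{\Lambda_2}\le\Lambda_\infty\le\Lambda_2$, and both equal $J$ for orthogonal components of equal norm. Merging the two cases of [1, Theorem II.2] gives the following.

**Lemma I.1.** [1] *If $\widetilde\Phi$ has i.i.d. $\mathcal N(0,1/M)$ entries, then for all $x\neq0$ and $\epsilon>0$,*

$$\Pr\big(\big|\|\Phi x\|^2-\|x\|^2\big|>\epsilon\|x\|^2\big)\le2\exp\Big(-\frac M{256}\min\{\epsilon^2\Lambda_2,\ \epsilon\Lambda_\infty\}\Big).\tag{1}$$

Later work developed this bound [2] and proved the restricted isometry property [3], again for blocks with independent entries. Often, however, the signals are known to lie in a subspace $V$ of dimension $d$, and the block may be chosen accordingly. For $J=1$ the design problem is trivial, since $d$ rows are necessary and sufficient. For $J>1$ the same few rows must serve all components. *What is diversity worth to the best block, rather than to a Gaussian one?*

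In terms of $\widetilde\Phi^T\widetilde\Phi$, this is a semidefinite rank reduction problem. The theorem of Barvinok and Pataki [4], [5] gives an exact isometry with $d$ rows, and the approximate rank reduction of So, Ye and Zhang [6] uses Gaussian rounding. Jain [7] recently used ideas from discrepancy theory to obtain the sharp Johnson-Lindenstrauss dimension for finite point sets. Barvinok and Rudelson [8] find exact rank-one solutions under a spectral condition on the span of the constraints. For diverse subspaces, the best bounds we know from earlier work are the exact one and those that follow from (1).

Our main result, Theorem II.1, determines the optimal worst-case distortion for both measures of diversity, up to absolute constants, when $M$ is at most a small multiple of $d$. In each case a new regime appears. For $\Lambda_2\ge L$, design improves on the Gaussian guarantee when $M\ll\sqrt d$. For $\Lambda_\infty\ge L$, it does so when $ML\gg d^2$, and the distortion then decays as $1/(ML)$ instead of $1/\sqrt{ML}$.

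The faster decay comes from a Gaussian walk that nearly avoids the gradients of the quadratic forms to be preserved. Walks of this kind are used by Lovett and Meka [9] for linear constraints and by Klartag [10] for holomorphic ones. Avoiding the gradients biases a quadratic form. We remove the bias with a deterministic correction of the covariance, and show that the remaining fluctuation does not depend on $N$ or $J$.

## II. Main result

Throughout, $c,C>0$ are absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants. We use three established results.

**Lemma II.1.** [4], [5] *If $n$ linear equations have a positive semidefinite solution, they have one whose rank $r$ satisfies $r(r+1)/2\le n$.*

**Lemma II.2.** [11, Theorem 2.3] *Let $\phi$ have mean zero and identity covariance. Suppose $\Pr(|f(\phi)-\mathbf Ef(\phi)|\ge t)\le2e^{-t^2/4}$ for all 1-Lipschitz $f$ and $t>0$. Then every matrix $B$ satisfies*

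$$\Pr(|\phi^TB\phi-\operatorname{Tr}B|\ge t)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$

**Lemma II.3.** [12] *A centered matrix $Y$ with jointly Gaussian entries and $d$ columns satisfies*

$$\mathbf E\|Y\|^2\le C\log(2d)\max\{\|\mathbf EYY^T\|,\ \|\mathbf EY^TY\|\}.$$

This is the noncommutative Khintchine inequality with Schatten exponent $p=2+\log d$. The number of rows does not enter, because both matrices on the right have trace at most $d\|\mathbf EY^TY\|$.

We also use the following standard facts (see [13]).

- For standard Gaussian $g$ and $\kappa$-Lipschitz $f$, we have $\mathbf Ee^{s(f(g)-\mathbf Ef(g))}\le e^{s^2\kappa^2/2}$.
- The unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points.
- For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

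The *distortion* of a block on a subspace $V\subset\mathbb R^{NJ}$ is the maximum of $|\|\Phi x\|^2-1|$ over unit vectors $x\in V$. For $p\in\{2,\infty\}$ and $L\ge1$, define

$$\epsilon_p(d,L,M)=\sup_V\ \inf_{\widetilde\Phi\in\mathbb R^{M\times N}}\ (\text{distortion of }\widetilde\Phi\text{ on }V).$$

The supremum is over all $N$, $J$ and all subspaces of dimension at most $d$ whose nonzero elements satisfy $\Lambda_p\ge L$.

**Theorem II.1.** *There is an absolute constant $c_0>0$ such that, for $L\ge1$ and $1\le M\le c_0d$,*

$$\epsilon_2(d,L,M)\asymp\min\Big\{1,\ \frac d{M\sqrt L},\ \frac{d^{3/4}}{\sqrt{ML}}\Big\},\tag{2}$$

$$\epsilon_\infty(d,L,M)\asymp\min\Big\{1,\ \sqrt{\frac d{ML}},\ \frac{d^{3/2}}{ML}\Big\}.\tag{3}$$

*The upper bounds hold for all $M$ and $d$, and both quantities are zero when $M\ge d$.*

Solving for $M$ gives the row counts in the abstract, for every $d$ and every $\epsilon$ below an absolute constant. The last term of (3) comes from a concentration inequality that is not limited to subspaces.

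**Theorem II.2.** *Let $\mathcal X\subset\mathbb R^{NJ}$ be a set of nonzero signals whose matrices $A(x)$ span a space of dimension at most $n$. For every $M$ there is a random $M\times N$ block, with law depending on that space, such that for all $x\in\mathcal X$ and $\epsilon>0$,*

$$\Pr\big(\big|\|\Phi x\|^2-\|x\|^2\big|>\epsilon\|x\|^2\big)\le2\exp\Big(-\frac{M^2\Lambda_\infty(x)^2\epsilon^2}{66\,n}\Big).\tag{4}$$

*For every nonzero $x\in\mathbb R^{NJ}$, the same block satisfies $\mathbf E\|\Phi x\|^2=\|x\|^2$ and obeys (1) with another absolute constant in place of 256.*

The upper bounds rest on two lemmas, which are proved in the appendix.

**Lemma II.4.** *Let $\mathcal S$ be an $n$-dimensional space of symmetric $D\times D$ matrices. There is a random vector $\phi\in\mathbb R^D$ with mean zero and identity covariance such that, for all real $s$,*

$$\mathbf Ee^{s(f(\phi)-\mathbf Ef(\phi))}\le e^{s^2}\quad\text{for all 1-Lipschitz }f,\tag{5}$$

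$$\mathbf Ee^{s(\phi^TB\phi-\operatorname{Tr}B)}\le e^{33n\|B\|^2s^2/2}\quad\text{for all }B\in\mathcal S.\tag{6}$$

For a Gaussian vector, $\phi^TB\phi$ fluctuates on the scale $\|B\|_F$, which can be as large as $\sqrt D\|B\|$. In (6), the dimension of $\mathcal S$ replaces $D$.

**Lemma II.5.** *Let $X_1,\dots,X_d$ be matrices of equal size, and write $X_v=\sum_kv_kX_k$. Suppose $\|X_v^TX_v\|_F\le1$ for all unit $v$. Then some vector $\phi$ satisfies*

$$\big|\|X_v\phi\|^2-\|X_v\|_F^2\big|\le Cd^{3/4}\quad\text{for all unit }v.$$

*Proof of Theorem II.2:*

Given $\phi=(\phi_1,\dots,\phi_M)\in\mathbb R^{MN}$, let $\widetilde\Phi$ have rows $\phi_i^T/\sqrt M$. Then

$$\|\Phi x\|^2=\phi^TB(x)\phi,\qquad B(x)=M^{-1}I_M\otimes A(x).\tag{7}$$

For unit $x$, this matrix has trace $1$, operator norm $1/(M\Lambda_\infty)$ and squared Frobenius norm $1/(M\Lambda_2)$. Take $\phi$ from Lemma II.4, applied to the span of $\{B(x):x\in\mathcal X\}$. Chernoff's bound turns (6) into (4), and turns (5) into the hypothesis of Lemma II.2. That lemma and the identity covariance give the remaining claims. ■

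*Proof of the upper bounds in Theorem II.1:*

We may assume $\dim V=d$. Since $A(x)$ is quadratic in $x$, the matrices $A(x)$ with $x\in V$ span at most $d(d+1)/2\le d^2$ dimensions. The equations $\operatorname{Tr}(PA(x))=\operatorname{Tr}A(x)$ are solved by $P=I$. Lemma II.1 gives a solution $P=\widetilde\Phi^T\widetilde\Phi$ of rank at most $d$, which settles $M\ge d$. Assume from now on that $M<d$. The zero block has distortion $1$.

The distortion is the norm of a quadratic form on $V$, so it is at most twice the maximum over a $1/4$-net with at most $9^d$ points. Hence a random block has distortion at most $2\epsilon$ with positive probability whenever its concentration exponent at $\epsilon$ is at least $3d$.

If $\Lambda_2\ge L$ on $V$, then $\Lambda_\infty\ge\sqrt L$, and (1) gives distortion $\lesssim\sqrt{d/(ML)}+d/(M\sqrt L)\le2d/(M\sqrt L)$. If $\Lambda_\infty\ge L$, then (1) gives $\sqrt{d/(ML)}+d/(ML)$ up to a constant. Together with the zero block, these bounds give the first two terms of (2) and (3).

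For the last term of (3), use (4) with $n=d^2$. This gives distortion at most $29d^{3/2}/(ML)$.

For the last term of (2), let $x^{(1)},\dots,x^{(d)}$ be an orthonormal basis of $V$, and set $X_k=(L/M)^{1/4}I_M\otimes X(x^{(k)})$. For a unit vector $x=\sum_kv_kx^{(k)}$, we have $\|X_v^TX_v\|_F=\sqrt L\|A(x)\|_F\le1$. With the block of (7),

$$\|X_v\phi\|^2-\|X_v\|_F^2=\sqrt{ML}\,\big(\|\Phi x\|^2-1\big).$$

Lemma II.5 completes the proof. ■

To interpret these results, consider $n$ known signals, each with $J$ orthogonal components of equal norm. For a Gaussian block, the relative error in each squared norm has standard deviation exactly $\sqrt{2/(MJ)}$. For the block of Theorem II.2 it is at most $\sqrt{33n}/(MJ)$. Design therefore pays once the total number of measurements is large compared with $n$, and it costs only a constant in the exponent on all other signals.

The two measures of diversity behave differently. A bound on $\Lambda_2$ still allows an eigenvalue of $A(x)$ to carry a fraction $L^{-1/2}$ of the energy, and by (2) no block escapes the rate $L^{-1/2}$. Design helps in the dependence on $d$: one row suffices once $L\ge Cd^{3/2}/\epsilon^2$, whereas (1) asks for $L\ge Cd^2/\epsilon^2$. The faster rate $1/L$ belongs to $\Lambda_\infty$, which in (1) affects only large deviations.

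Finally, the factor $1/(66n)$ in (4) cannot be replaced by $\omega(n)/n$ with $\omega(n)\to\infty$. The net argument would then contradict (3) at $M=1$ and $L=d^2$.

## III. Examples

We now construct subspaces that prove the lower bounds in Theorem II.1. Each joins a small part that is hard to embed to a large part that supplies diversity. One extra signal prevents the block from ignoring the small part.

Let $v\mapsto H_v$ be a linear map from $\mathbb R^{d'}$ to matrices with $N_0$ columns, where $d'\le d-2$. Let $\theta>0$ and let $\ell$ be a positive integer. For $z=(v,\alpha,\beta)\in\mathbb R^{d'+2}$, define a signal by

$$X(x(z))=\begin{pmatrix}H_v&0\\ \alpha\sqrt\theta\,I_{N_0}&0\\0&z\otimes I_\ell\end{pmatrix}.$$

These signals form a subspace of dimension at most $d$, and

$$A(x(z))=(H_v^TH_v+\alpha^2\theta I_{N_0})\oplus\|z\|^2I_\ell.\tag{8}$$

**Lemma III.1.** *Suppose a block with $M$ rows has distortion $\epsilon$ on this subspace. Let $P$ be the upper left $N_0\times N_0$ corner of $\widetilde\Phi^T\widetilde\Phi$, so that $P\succeq0$ and $\operatorname{rank}P\le M$. Then for all unit $v$,*

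$$\big|\operatorname{Tr}\big(H_v(P-I)H_v^T\big)\big|\le\epsilon\,(\|H_v\|_F^2+2\ell).\tag{9}$$

*If $\operatorname{Tr}P<N_0/2$, then also $\epsilon\gtrsim\min\{1,\theta N_0/\ell\}$.*

*Proof:* Let $\tau$ be the trace of the complementary corner. The choice $z=(0,0,1)$ gives $|\tau-\ell|\le\epsilon\ell$. Then $z=(v,0,0)$ gives (9), and $z=(0,1,0)$ gives $\theta|\operatorname{Tr}P-N_0|\le\epsilon(\theta N_0+2\ell)$. ■

*Proof of the lower bound in (2):*

Put $m=d-2$, $\ell=\lceil2L\rceil$ and $k=\lceil\sqrt m/M\rceil$. For small $c_0$ we have $Mk\le\sqrt m+M\le m/4$. Take

$$N_0=mk,\qquad H_v=(\ell/k)^{1/4}\,v^T\otimes I_k\quad(v\in\mathbb R^m),\qquad\theta=\sqrt{\ell/(mk)}.$$

By (8), $\|A\|_F^2\le2\ell\|z\|^4$ and $\operatorname{Tr}A\ge\ell\|z\|^2$. Hence $\Lambda_2\ge L$ on the subspace.

If $\operatorname{Tr}P<N_0/2$, Lemma III.1 gives $\epsilon\gtrsim\min\{1,\sqrt{mk/\ell}\}$. Otherwise consider the $m\times m$ matrix

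$$W=\sum_{t=1}^k(I_m\otimes e_t)^TP(I_m\otimes e_t).$$

It has rank at most $Mk$ and trace at least $mk/2$. So some unit $v$ has $v^TWv\ge m/(2M)\ge2k$. For this $v$, dividing (9) by $\sqrt{\ell/k}$ yields

$$\frac m{4M}\le v^TWv-k\le\epsilon\,\big(k+2\sqrt{k\ell}\big).$$

Thus $\epsilon\gtrsim\min\{1,m/(M\sqrt{k\ell})\}$. By the choice of $k$, both $\sqrt{mk}$ and $m/(M\sqrt k)$ are $\gtrsim\min\{m/M,\ m^{3/4}/\sqrt M\}$. ■

The same construction with $k=1$ shows that the improvement over Gaussian blocks is real. A Gaussian block has $\operatorname{Tr}P\ge N_0/2$ with high probability, and its distortion is then $\gtrsim d/(M\sqrt L)$.

For $\Lambda_\infty$, the hard part may not contain large eigenvalues. It is supplied by the next lemma, proved in the appendix.

**Lemma III.2.** *There are absolute constants $c,c_1,C>0$ with the following property. Let $m,M,r$ be positive integers with $M\le c_1m$ and $Mr\le c_1m^2$. For some $N_0\ge c\max\{m,r\}$, there are $r\times N_0$ matrices $X_1,\dots,X_m,Y_1,\dots,Y_m$ such that the map $\mathcal A(P)=(\operatorname{Tr}X_kPY_l^T)_{k,l\le m}$ satisfies:*

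*(a) $\|X_v\|,\|Y_v\|\le C\sqrt{N_0}\,\|v\|$ for all $v\in\mathbb R^m$;*

*(b) $\|\mathcal A(I)\|_F\le Cm\sqrt{rN_0}$;*

*(c) $\|\mathcal A(P)\|_F\ge cm\sqrt r\,\|P\|_F$ whenever $\operatorname{rank}P\le M$.*

*Proof of the lower bound in (3):*

Put $m=\lfloor(d-2)/2\rfloor$, $\ell=\lceil L\rceil$ and $r=\min\{\ell,\lfloor c_1m^2/M\rfloor\}$. Lemma III.2 applies if $c_0$ is small. Take $\theta=1$ and

$$H_{(v,w)}=\frac{X_v+Y_w}{C\sqrt{2N_0}},\qquad(v,w)\in\mathbb R^{2m}.$$

By (a), $\|H_{(v,w)}\|\le\|(v,w)\|$. So (8) gives $\|A\|=\|z\|^2$ and $\operatorname{Tr}A\ge\ell\|z\|^2$, whence $\Lambda_\infty\ge L$.

For unit $(v,w)$ we have $\|H_{(v,w)}\|_F^2\le r\le\ell$. Applying (9) at $(v,w)$ and $(v,-w)$ and subtracting gives

$$\|\mathcal A(P-I)\|\lesssim\epsilon\ell N_0.$$

Suppose $\operatorname{Tr}P\ge N_0/2$. Then $\|P\|_F\ge N_0/(2\sqrt M)$. Since $M/N_0$ is small when $c_0$ is, (b) and (c) give

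$$\sqrt m\,\|\mathcal A(P-I)\|\ge\|\mathcal A(P-I)\|_F\ge m\sqrt r\Big(\frac{cN_0}{2\sqrt M}-C\sqrt{N_0}\Big)\gtrsim mN_0\sqrt{\frac rM}.$$

Therefore

$$\epsilon\gtrsim\frac1\ell\sqrt{\frac{mr}M}\asymp\min\Big\{\sqrt{\frac d{ML}},\ \frac{d^{3/2}}{ML}\Big\}.$$

If instead $\operatorname{Tr}P<N_0/2$, then $\epsilon\gtrsim\min\{1,N_0/\ell\}$. This suffices because $N_0\ge c\sqrt{mr}$. ■

## IV. Conclusion

We have found, up to absolute constants, the number of rows that a repeated block needs in the worst case to embed a known subspace of diverse signals with small distortion. For each measure of diversity there are three regimes. Exact rank reduction is optimal in the first and a Gaussian block in the second. The third requires a different block, and its row count scales as $d^{3/2}$.

Our lower bounds use signals with many more than $L$ components, so we have not determined the optimum under the extra restriction $J\asymp L$. For $n$ individual signals with $\Lambda_\infty\ge L$, (4) and a union bound give distortion $\lesssim\sqrt{n\log(2n)}/(ML)$. We do not settle whether the logarithm is needed.

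## V. Appendix

*Proof of Lemma II.4:*

*Step 1: a basis.* We find a basis $B_1,\dots,B_n$ of $\mathcal S$ such that, with $B_u=\sum_iu_iB_i$,

$$\|u\|\le\|B_u\|\quad\text{for all }u,\qquad\sum_iB_i^2\preceq nI.\tag{10}$$

The argument is that of Kiefer and Wolfowitz [14]. Start from any basis, and maximize the determinant of $\mathcal G(\rho)=(\operatorname{Tr}\rho B_iB_j)_{i,j}$ over $\rho\succeq0$ with trace one. The maximum is positive, as $\rho=I/D$ shows. Change the basis so that $\mathcal G(\rho)=I$ at the maximizer. Then $\|u\|^2=\operatorname{Tr}\rho B_u^2\le\|B_u\|^2$. For unit $w$, the derivative of the determinant in the direction $ww^T-\rho$ is $\sum_i\|B_iw\|^2-n$, and it must be nonpositive. This proves (10).

*Step 2: damping the gradients.* For $a\in\mathbb R^D$, define

$$Z(a)=\frac{[B_1a,\dots,B_na]}{3\sqrt n},\qquad K(a)=\big(I+Z(a)Z(a)^T\big)^{-1}.$$

Then $\|K\|\le1$ and $\|KZ\|\le1/2$, and (10) gives $\|Z(a)\|_F\le\|a\|/3$. The derivative of $K$ at $a$ in direction $h$ is

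$$-K(a)\big(Z(h)Z(a)^T+Z(a)Z(h)^T\big)K(a),$$

which has Frobenius norm at most $\|h\|/3$. Also, $I-K(a)$ has rank at most $n$. Writing $\|\cdot\|_*$ for the nuclear norm, we obtain

$$\|K(a)-K(a')\|_F\le\tfrac13\|a-a'\|,\qquad\|K(a)-K(a')\|_*\le\tfrac{\sqrt{2n}}3\|a-a'\|.\tag{11}$$

*Step 3: the walk.* Fix a positive integer $T$ and independent standard Gaussian vectors $g_0,\dots,g_{T-1}$. Set $a_0=0$ and

$$a_{k+1}=a_k+T^{-1/2}K(a_k)Q_k^{1/2}g_k.$$

We choose deterministic symmetric matrices $Q_k$ inductively so that

$$\mathbf E[K(a_k)Q_kK(a_k)]=I,\qquad\tfrac12I\preceq Q_k\preceq\tfrac32I.\tag{12}$$

Suppose this has been done for all earlier indices, so that $\mathbf Ea_ka_k^T=(k/T)I$. Put $R=I-K(a_k)$. Then $R^2\preceq R\preceq Z(a_k)Z(a_k)^T$, so (10) gives $\mathbf ER^2\preceq\mathbf ER\preceq I/9$. The linear map

$$\mathcal R(Q)=Q-\mathbf E[K(a_k)QK(a_k)]=\mathbf E[RQ+QR-RQR]$$

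therefore satisfies $\|\mathcal R(Q)\|\le\|Q\|/3$ for symmetric $Q$. The matrix $Q_k=\sum_{j\ge0}\mathcal R^j(I)$ satisfies (12). In particular, $a_T$ has mean zero and identity covariance.

*Step 4: Lipschitz functionals.* Let $F=\sum_{k=0}^Tf_k(a_k)$, where the Lipschitz constants of the $f_k$ sum to at most $\kappa$. We claim that

$$\mathbf Ee^{s(F-\mathbf EF)}\le e^{s^2\kappa^2}.\tag{13}$$

We follow the coupling method of [15]. Run the recursion from two different points, using the same $Q_k$ and $g_k$. By (11) and (12), each step multiplies the mean squared distance by at most $1+1/(6T)$. Consequently,

$$a\mapsto\mathbf E\Big[\sum_{j>k}f_j(a_j)\ \Big|\ a_{k+1}=a\Big]$$

is $e^{1/12}\kappa$-Lipschitz. Given the past, the corresponding increment of the Doob martingale of $F$ is a centered function of $g_k$. Its squared Lipschitz constant is at most $e^{1/6}\kappa^2\cdot3/(2T)\le2\kappa^2/T$. Gaussian concentration, applied to the $T$ increments in turn, proves (13).

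*Step 5: quadratic forms.* Let $B=B_u$ have norm one, so that $\|u\|\le1$. Write $\delta_k=a_{k+1}-a_k$ and $f_k(a)=T^{-1}\operatorname{Tr}(BK(a)Q_kK(a))$. Then $a_T^TBa_T-\operatorname{Tr}B=S_1+S_2+S_3$, where

$$S_1=\sum_{k<T}2a_k^TB\delta_k,\qquad S_2=\sum_{k<T}f_k(a_k)-\operatorname{Tr}B,\qquad S_3=\sum_{k<T}\big(\delta_k^TB\delta_k-f_k(a_k)\big).$$

Since $Ba_k=3\sqrt n\,Z(a_k)u$, each term of $S_1$ is conditionally centered Gaussian, with variance at most

$$\frac4T\cdot\frac32\cdot\frac{9n}4=\frac{13.5\,n}T.$$

Hence $\mathbf Ee^{sS_1}\le e^{13.5ns^2/2}$.

By (12), $\mathbf ES_2=0$. By the nuclear norm bound in (11), each $f_k$ is $(\sqrt{2n}/T)$-Lipschitz. So (13) gives $\mathbf Ee^{sS_2}\le e^{4ns^2/2}$. As $(\sqrt{13.5}+2)^2<33$, Hölder's inequality yields

$$\mathbf Ee^{s(S_1+S_2)}\le e^{33ns^2/2}.$$

Finally, $S_3$ is a sum of martingale differences with conditional variances at most $4.5\|B\|_F^2/T^2$. Thus $\mathbf ES_3^2\to0$ as $T\to\infty$.

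*Step 6: the limit.* By (13), the vectors $a_T$ are subgaussian uniformly in $T$. Let $\phi$ be a weak limit along a subsequence. Means, covariances and expectations of Lipschitz functions converge along it. For each $B$, the sum $S_1+S_2$ converges in law to $\phi^TB\phi-\operatorname{Tr}B$. Fatou's lemma gives (5) and (6). ■

*Proof of Lemma II.5:*

Put $\Sigma=\sum_kX_kX_k^T$ and $\Gamma=\sum_kX_k^TX_k$. Both have Frobenius norm at most $d$, so each has at most $d^2/t^2$ eigenvalues above any $t>0$.

We first discard some input directions. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $d^{3/4}$. Let $F$ be spanned by the spaces $X_k^TE$ and by the eigenvectors of $\Gamma$ with eigenvalues above $\sqrt d$. Then $\dim F\le d^{3/2}+d$. If $\Pi$ projects onto $F^\perp$, then for unit $v$,

$$0\le\|X_v\|_F^2-\|X_v\Pi\|_F^2\le\|X_v^TX_v\|_F\sqrt{\dim F}\le\sqrt2\,d^{3/4}.$$

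It therefore suffices to prove the lemma for the matrices $X_k\Pi$, and to apply $\Pi$ to the resulting vector. These matrices satisfy the hypothesis, and their $\Sigma$ is dominated by the old one and vanishes on $E$. So we may assume

$$\|\Sigma\|\le d^{3/4},\qquad\|\Gamma\|\le\sqrt d.$$

Let $g$ be standard Gaussian and $Z=[X_1g,\dots,X_dg]$. It suffices to show $\mathbf E\|Z^TZ-\mathbf EZ^TZ\|\lesssim d^{3/4}$. Let $\Pi_1$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $d^{5/8}$. We treat $\Pi_1Z$ and $(I-\Pi_1)Z$ separately, since their Gram matrices add up to $Z^TZ$.

For unit $w$, the function $g\mapsto\|Z^Tw\|$ is 1-Lipschitz, and its mean square is $w^T\Sigma w\le d^{3/4}$. The rank of $\Pi_1$ is at most $d^{3/4}$. Gaussian concentration over a $1/2$-net of the unit sphere in its range gives $\mathbf E\|\Pi_1Z\|^2\lesssim d^{3/4}$. This handles the first part.

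For the second part, replace $X_k$ by $(I-\Pi_1)X_k$. All previous bounds persist, and now $\|\Sigma\|\le d^{5/8}$. Let $Z'$ be an independent copy of $Z$. Jensen's inequality and the rotation $(Z,Z')\mapsto(Z+Z',Z-Z')/\sqrt2$ give

$$\mathbf E\|Z^TZ-\mathbf EZ^TZ\|\le\mathbf E\|Z^TZ-Z'^TZ'\|\le2\,\mathbf E\|Z^TZ'\|.$$

Define Gaussian matrices with $d$ columns by $Y_1=\Sigma^{1/2}Z$ and $Y_2v=(X_v^TX_lg)_{l\le d}$. Given $Z$, the matrix $Y=Z^TZ'$ is Gaussian, with $\mathbf E[YY^T\mid Z]=Y_1^TY_1$ and $\mathbf E[Y^TY\mid Z]=Y_2^TY_2$. By Lemma II.3,

$$\mathbf E\|Z^TZ'\|^2\lesssim\log(2d)\,\big(\mathbf E\|Y_1\|^2+\mathbf E\|Y_2\|^2\big).$$

For unit $v$,

$$\mathbf E\|Y_1v\|^2=\mathbf E\|Y_2v\|^2=\operatorname{Tr}(\Sigma X_vX_v^T)\le d.$$

Also $\mathbf EY_1Y_1^T=\Sigma^2\preceq d^{5/4}I$. If $S$ is the vertical stack of $X_1,\dots,X_d$, then $\|SS^T\|=\|\Gamma\|$, and so

$$\mathbf EY_2Y_2^T=\sum_k(I_d\otimes X_k^T)SS^T(I_d\otimes X_k)\preceq\|\Gamma\|\,I_d\otimes\Gamma\preceq dI.$$

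A second use of Lemma II.3 gives $\mathbf E\|Z^TZ'\|\lesssim d^{5/8}\log(2d)\lesssim d^{3/4}$. ■

*Proof of Lemma III.2:*

Take all entries independent and standard Gaussian. Set $N_0=\lfloor\gamma m\rfloor$ if $r\le m$, where $\gamma$ is a small absolute constant chosen below, and set $N_0=r$ otherwise. The constant $c_1$ is chosen last. Since $m\ge1/c_1$, we may assume that $m$ is large.

Nets on three unit spheres give $\max_{\|v\|=1}\|X_v\|\lesssim\sqrt{m+r+N_0}$ with probability at least $1-e^{-m}$, and likewise for $Y$. This is (a). Since $\mathbf E\|\mathcal A(I)\|_F^2=m^2rN_0$, property (b) holds with probability at least $0.9$. It remains to prove (c) with probability at least $1/2$.

*Case $r\le m$.* Let $G_j$ be the $m\times N_0$ matrix formed by the $j$th rows of $X_1,\dots,X_m$, and form $G_j'$ from the $Y_l$ in the same way. Then $\mathcal A=\sum_{j\le r}G_j\otimes G_j'$, and

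$$\mathcal A^T\mathcal A=\sum_jG_j^TG_j\otimes G_j'^TG_j'+R,\qquad R=\sum_\alpha W_\alpha\otimes W_\alpha'.$$

Here $\alpha=(i,j)$ runs over pairs with $i\ne j$, while $W_\alpha=G_i^TG_j$ and $W'_\alpha=G_i'^TG_j'$. With probability at least $0.9$, all $G_j$ and $G_j'$ have smallest singular value at least $\sqrt m/2$. The first sum is then at least $(rm^2/16)I$.

To bound the symmetric matrix $R$, we use a positivity argument of the kind found in [16]. For $p=2N_0$,

$$\mathbf E\operatorname{Tr}R^p=\sum_{\alpha_1,\dots,\alpha_p}\mu(\alpha_1,\dots,\alpha_p)^2,\qquad\mu(\alpha_1,\dots,\alpha_p)=\mathbf E\operatorname{Tr}(W_{\alpha_1}\cdots W_{\alpha_p}).$$

Each $\mu$ is nonnegative, being a sum of expectations of monomials in independent centered Gaussians.

The singular value bound gives $(\mathbf E\|G^TG-mI\|^p)^{1/p}\lesssim\sqrt{mN_0}$ for a standard Gaussian $G$ with $m$ rows and $N_0$ or $2N_0$ columns. Each $W_\alpha$ is a submatrix of such a $G^TG-mI$. Moreover, with $S=\sum_jG_j$,

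$$\sum_\alpha W_\alpha=(S^TS-rmI)-\sum_j(G_j^TG_j-mI).$$

Hölder's and Minkowski's inequalities therefore give, with $C'$ independent of $\gamma$,

$$\max\mu\le N_0\big(C'\sqrt{mN_0}\big)^p,\qquad\sum\mu=\mathbf E\operatorname{Tr}\Big(\sum_\alpha W_\alpha\Big)^p\le N_0\big(C'r\sqrt{mN_0}\big)^p.$$

Multiplying these bounds and using $N_0^{2/p}\le2$, we find $\mathbf E\|R\|\le2C'^2\gamma\,rm^2$. For small $\gamma$, we have $\|R\|\le rm^2/32$ with probability at least $0.9$. Then (c) holds for every $P$.

*Case $r>m$.* With probability at least $0.9$, the $Y_l$ satisfy (a) and $\sum_lY_l^TY_l\succeq(mr/4)I$. Condition on such a choice, and fix $P$ with $\|P\|_F=1$. The $m$ rows of $\mathcal A(P)$ are independent centered Gaussian vectors whose covariance is the Gram matrix of $Y_1P^T,\dots,Y_mP^T$. This matrix has norm $\lesssim r$ and trace $\asymp mr$. Applying (1) with $m$ rows, $\epsilon=1/2$ and $\Lambda_\infty\gtrsim m$ gives

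$$c'm\sqrt r\le\|\mathcal A(P)\|_F\le C'm\sqrt r\tag{14}$$

with probability at least $1-2e^{-c'm^2}$, for suitable absolute constants $c',C'$.

The $r\times r$ matrices of rank at most $M$ and unit Frobenius norm contain a $\delta$-net with at most $(9/\delta)^{(2r+1)M}$ elements [17, Lemma 3.1]. Take $\delta=c'/(8C')$. Since $Mr\le c_1m^2$, for small $c_1$ the bound (14) holds on the whole net with probability at least $0.9$.

Let $\Theta$ be the maximum of $\|\mathcal A(P)\|_F$ over all these matrices. The difference between such a matrix and its nearest net point is a sum of two matrices of rank at most $M$ and Frobenius norm at most $\delta$. Hence $\Theta\le C'm\sqrt r+2\delta\Theta$, so $\Theta\le2C'm\sqrt r$. The minimum is then at least $c'm\sqrt r-2\delta\Theta\ge c'm\sqrt r/2$, which is (c). ■
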